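# A Dimension-Free Algebraic Approach to Continuously Updating GMM

Claude

*Autonomous unpublished manuscript*

## Abstract

With $k$ instruments and one endogenous regressor, the continuously updating GMM estimator (CUE) is known to lie among at most $4k-2$ stationary points and the point at infinity. We show that, with high probability, $k$ can be removed from this count. Let $\kappa$ measure the departure of the joint variance matrix from a Kronecker product. With $q$ endogenous regressors, valid instruments of any strength, and approximately Gaussian moments, the exact global minimizer belongs to an explicit set of $O\{(\sqrt\kappa\log\kappa)^q\}$ candidates. They are obtained from a polynomial of degree $O(\sqrt\kappa\log\kappa)$ followed by Newton's method. Under weak instruments, the set contains every stationary point. We extend the bound to invalid instruments and give matching lower bounds for every $q$, including the logarithmic factor.

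**Keywords:** continuously updating GMM, many instruments, weak instruments, stationary points, Chebyshev polynomials, companion matrix.

**JEL codes:** C12, C26, C36.

## 1 Introduction

The continuously updating GMM estimator (CUE) of Hansen, Heaton, and Yaron (1996) lets the weighting matrix move with the parameter. Its advantages over two-step GMM are largest when there are many instruments; see Newey and Smith (2004) and Newey and Windmeijer (2009). These advantages belong to the global minimizer of a nonconvex objective, and local search can miss that minimizer.

Moreira, Newey, and Sharifvaghefi (2026), henceforth MNS, solve the minimization problem in linear instrumental variables (IV) models. Their Theorem 1 treats one endogenous regressor and $k$ instruments. It reduces the problem to a comparison of at most $4k-1$ points: infinity and the real roots of a polynomial of degree at most $4k-2$. With $q$ endogenous regressors, they obtain $q$ polynomial equations of degree at most $4k-1$. Borelli, Exel, Moreira, and Sharifvaghefi (2026) recover the stationary points from a nonlinear eigenvalue problem with matrices of order $2k+1$. In both approaches the algebraic problem grows with the number of instruments.

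Under homoskedasticity there is no such growth. The variance matrix is a Kronecker product, and the objective is a Rayleigh quotient in $q+1$ variables for every $k$. This suggests that the number of candidates may be governed by the departure from the Kronecker structure.

This paper shows that it is, and determines the rate. Suppose the variance matrix is within a factor $\kappa$ of a Kronecker product and the moments are approximately Gaussian. For valid instruments, we construct a set of at most
$$
C_q\{\sqrt\kappa\,\log(\kappa/\alpha)\}^q
$$
points that contains every global minimizer with probability at least $1-\alpha$. The constant depends only on $q$. The bound therefore holds uniformly over the number of instruments and their strength, including partial identification. We also construct designs with valid instruments in which the expected number of competing local minima has order $(\sqrt\kappa\log\kappa)^q$.

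The result trades a guarantee for every sample, which MNS provide, for a guarantee with high probability. Some trade of this kind is necessary: even at $\kappa=2$, the number of local minima is unbounded over samples and values of $k$.

The CUE problem is an instance of weighted low-rank approximation. Ottaviani, Spaenlehauer, and Sturmfels (2014) count the complex stationary points of such problems, and their counts grow with the dimension. Draisma and Horobeţ (2014) study average numbers of real stationary points for rank-one tensor approximation in the unweighted norm. In the IV literature, Moreira and Sharifvaghefi (2026) show that grid approximations of the minimum can distort the conditional likelihood ratio (CLR) test. Moreira and Schlemper (2026) use Chebyshev approximation to invert conditional tests, with an error that vanishes as the degree grows. Here the degree is fixed in advance, and the polynomial leads to the exact minimizer.

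Our strategy is that of Diatta and Lerario (2018) and Breiding, Keneshlou, and Lerario (2019) for Kostlan random polynomials. One shows that a random function is unlikely to be nearly degenerate, and then replaces it by a polynomial of low degree. We also use the Chebyshev approximation to a matrix inverse (Golub and Varga, 1961), the decomposition of the score in Kleibergen (2005), and a volume argument in the spirit of Yomdin (1983). The work lies in making every estimate uniform in both the number and the strength of the instruments.

Section 2 describes the model. Section 3 constructs the candidates and states the main result. Section 4 gives the lower bounds, and Section 5 concludes. The supplemental appendix contains the proofs.

## 2 Problem setup

Let $y_1$ be the $n\times1$ outcome vector and $Y_2$ the $n\times q$ matrix of endogenous regressors. Let $Z$ be the $n\times k$ matrix of instruments after the exogenous covariates have been partialled out, with $k>q$. Write $p=q+1$, $Y=(y_1,Y_2)$, and $R_n=n^{-1/2}Z'Y$. Let $\widehat\Sigma_n$ be a symmetric estimate of the variance of $\operatorname{vec}(R_n)$ that does not depend on the structural coefficient. For nonzero $b\in\mathbb R^p$, define
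$$
\widehat\Omega_n(b)=(b'\otimes I_k)\widehat\Sigma_n(b\otimes I_k),\qquad
Q_n(b)=b'R_n'\,\widehat\Omega_n(b)^{-1}R_nb. \tag{1}
$$
The CUE objective at $\beta$ is $Q_n(b(\beta))$, where $b(\beta)=(1,-\beta')'$.

Since $Q_n$ is invariant to the scale of $b$, we regard it as a function on the real projective space $\mathbb P^q$. Points with first coordinate zero represent coefficients at infinity. When $\widehat\Sigma_n$ is positive definite, the minimum $J_n$ is attained, and every minimizer is a stationary point on $\mathbb P^q$. A stationary point is *nondegenerate* if its Hessian is nonsingular.

We condition on the instruments and covariates, and compare $R_n$ with a Gaussian matrix
$$
R=M+E,\qquad \operatorname{vec}(E)\sim N(0,\Sigma),
$$
where $M$ is an arbitrary nonrandom $k\times p$ matrix. Let $\Omega$ and $Q$ denote the objects in (1) computed from $(R,\Sigma)$. The instruments are *valid* if $Mb(\beta^*)=0$ for some $\beta^*$.

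**Assumption 1.** *There are nonrandom positive definite matrices $\Psi$ and $W$, of orders $p$ and $k$, and a number $\kappa\ge2$ such that*
$$
\Psi\otimes W\preceq\Sigma\preceq\kappa\,\Psi\otimes W .
$$

Every positive definite $\Sigma$ satisfies the assumption for some $\kappa$, and usual error structures give a $\kappa$ that is free of $k$. Suppose the variance of the vectorized reduced-form errors lies between $\Psi\otimes I_n$ and $\kappa\Psi\otimes I_n$. Then the variance of $\operatorname{vec}(R_n)$ satisfies Assumption 1 with $W=Z'Z/n$, whatever the instruments are. This covers conditional variances, spectral densities, and within-cluster variance matrices whose eigenvalues are bounded above and away from zero.

The objective is unchanged if we replace $R_n$ by $W^{-1/2}R_n\Psi^{-1/2}$ and $b$ by $\Psi^{1/2}b$, and transform the variance accordingly. We use these coordinates from now on, so that
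$$
I_{kp}\preceq\Sigma\preceq\kappa I_{kp},\qquad |b|^2I_k\preceq\Omega(b)\preceq\kappa|b|^2I_k. \tag{2}
$$
Here $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme eigenvalues of $M'M$. Validity implies $\Delta_{\min}=0$, while $\Delta_{\max}$ is then a concentration parameter. The error of the Gaussian approximation is measured by
$$
\zeta_n=\|R_n-R\|_F+\sqrt k\,\|\widehat\Sigma_n-\Sigma\|. \tag{3}
$$
It is zero in the Gaussian model with known variance.

## 3 Global minimization with many instruments

Section 3.1 approximates the objective by a polynomial. Section 3.2 uses that polynomial to locate the exact minimum. Section 3.3 specializes to one endogenous regressor and discusses inference.

### 3.1 Polynomial approximation

The adjugate formula for $\widehat\Omega_n(b)^{-1}$ has a degree proportional to $k$. We use instead a polynomial that approximates $1/z$ on $[1,\kappa]$. Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$, and set
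$$
\rho_d(z)=\frac{T_d\{(\kappa+1-2z)/(\kappa-1)\}}{T_d\{(\kappa+1)/(\kappa-1)\}},\qquad
\psi_d(z)=\frac{1-\rho_d(z)}{z}.
$$
Since $\rho_d(0)=1$, the function $\psi_d$ is a polynomial of degree $d-1$. For $|b|=1$, define
$$
Q_{n,d}(b)=b'R_n'\,\psi_d\{\widehat\Omega_n(b)\}R_nb+\operatorname{tr}\rho_d\{\widehat\Omega_n(b)\}, \tag{4}
$$
and extend $Q_{n,d}$ to be homogeneous of degree zero.

Each term in (4) has even degree at most $2d$. Hence $F_{n,d}(b)=|b|^{2d}Q_{n,d}(b)$ is a homogeneous polynomial of degree $2d$. For $|b|=1$, the error is
$$
Q_n(b)-Q_{n,d}(b)=b'R_n'\,\widehat\Omega_n(b)^{-1}\rho_d\{\widehat\Omega_n(b)\}R_nb-\operatorname{tr}\rho_d\{\widehat\Omega_n(b)\}. \tag{5}
$$
On $[1,\kappa]$,
$$
|\rho_d|\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^d\le2e^{-2d/\sqrt\kappa}.
$$
Applying this bound to both terms of (5) gives the following result, which holds for every sample.

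**Proposition 1.** *If $I\preceq\widehat\Sigma_n\preceq\kappa I$, then $|Q_n-Q_{n,d}|\le2e^{-2d/\sqrt\kappa}(Q_n+k)$ on $\mathbb P^q$.*

The bound in Proposition 1 has order $k$, whereas the random fluctuations of the objective have order $\sqrt k$. Used directly, it would call for a degree that grows like $\log k$. The trace in (4) removes this factor. It centers the pure-noise part of (5), so the error has the same order in $k$ as the fluctuations.

### 3.2 Global minimization through polynomial systems

Number the coordinates of $b$ from $0$ to $q$. For $x\in\mathbb R^q$, let $b^{(j)}(x)$ have a one in position $j$ and the entries of $x$ in the other positions. The images of $[-1,1]^q$ under these $q+1$ normalizations cover $\mathbb P^q$.

For each $j$, consider the system
$$
\frac{\partial F_{n,d}}{\partial b_i}(b)-b_i\frac{\partial F_{n,d}}{\partial b_j}(b)=0\quad(i\ne j),\qquad b=b^{(j)}(x). \tag{6}
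$$
By Euler's identity, its left side equals
$$
(1+x'x)^d\,(I_q+xx')\,\nabla_xQ_{n,d}(b^{(j)}(x)).
$$
The nonsingular real solutions of (6) are therefore the nondegenerate stationary points of $Q_{n,d}$ in this normalization. The system has $q$ equations of degree at most $2d$. By Bézout's theorem, it has at most $(2d)^q$ nonsingular solutions.

From each nonsingular real solution $x_0$, run Newton's method on the original objective:
$$
x_{s+1}=x_s-\{\nabla_x^2Q_n(b^{(j)}(x_s))\}^{-1}\nabla_xQ_n(b^{(j)}(x_s)). \tag{7}
$$
Let $\mathcal C_{n,d}\subset\mathbb P^q$ collect the limits of the sequences that are well defined and converge, over all $j$. By construction,
$$
\#\mathcal C_{n,d}\le(q+1)(2d)^q. \tag{8}
$$
The construction uses the normalization (2) and the bound $\kappa$. It does not use $M$.

Only stationary points with a low objective value compete for the minimum. We therefore consider the set on which $Q_n\le k+h\sqrt k$. For $h=\sqrt{2/\alpha}$, this set contains the Anderson–Rubin confidence set of level $1-\alpha$, by Chebyshev's inequality.

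After each direction is rescaled according to how strongly it is identified, the derivatives of $(Q_n-k)/\sqrt k$ on this set have bounds free of $k$ and $M$. In strongly identified directions, the rescaled objective is convex. In the remaining directions, sampling noise makes a nearly degenerate stationary point unlikely. The competing stationary points thus survive the replacement of $Q_n$ by $Q_{n,d}$. Theorem 1 makes this precise.

**Theorem 1.** *For each $q\ge1$ there is a constant $C$ with the following property. Suppose Assumption 1 holds, and let $k>q$ and $M$ be arbitrary. Fix $h\ge1$ and $\alpha\in(0,1/2]$, put $\Lambda=\kappa h/\alpha$, and take any integer*
$$
d\ge C\sqrt\kappa\,\log\Lambda .
$$
*There is an event of probability at least $1-\alpha$, determined by $R$, on which the following statements hold whenever $\zeta_n\le\Lambda^{-C}$.*

*(i) Every stationary point of $Q_n$ with $Q_n\le k+h\sqrt k$ is nondegenerate and belongs to $\mathcal C_{n,d}$. In particular, there are at most $(q+1)(2d)^q$ such points.*

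*(ii) If $h\ge1+\Delta_{\min}/\sqrt k$, then $\mathcal C_{n,d}$ contains every global minimizer, and*
$$
\min_{b\in\mathbb P^q}Q_n(b)=\min_{b\in\mathcal C_{n,d}}Q_n(b).
$$

*(iii) If $h\ge1+\Delta_{\max}/\sqrt k$, then $\mathcal C_{n,d}$ contains every stationary point of $Q_n$.*

*Each stationary point covered by (i)–(iii) is the limit $b^{(j)}(x^*)$ of a sequence (7) that satisfies, for all $s\ge0$,*
$$
|x_s-x^*|\le2^{-2^s},\qquad |Q_n(b^{(j)}(x_s))-Q_n(b^{(j)}(x^*))|\le\sqrt k\,4^{-2^s}.
$$

With valid instruments, part (ii) applies with $h=1$, which gives the bound in the Introduction. Invalid instruments cost only a logarithm of $1+\Delta_{\min}/\sqrt k$.

Part (iii) gives a bound free of $k$ on all stationary points whenever $\Delta_{\max}=O(\sqrt k)$. This includes the weak instruments of Staiger and Stock (1997). The counts require no knowledge of $\Psi$ or $W$, because they are invariant to the normalization.

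The tolerance for $\zeta_n$ lets the theorem cover estimated variances and nonnormal errors. Suppose $k$ is fixed, $\widehat\Sigma_n\to_p\Sigma$, and $\operatorname{vec}(R_n-M_n)\to_dN(0,\Sigma)$ for some nonrandom sequence $M_n$, bounded or not. Skorokhod's representation gives versions with $\zeta_n\to0$. The conclusions then hold with limiting probability at least $1-\alpha$.

When $k$ grows, the same statement holds under a Gaussian coupling with $\zeta_n\to_p0$ and bounded $\kappa$ and $h$. We do not derive primitive conditions for that coupling. It should not be expected when $k$ is proportional to $n$ and the variance is estimated without restrictions.

### 3.3 Computing the candidates using companion matrices

When $q=1$, equation (6) is a single polynomial equation of degree at most $2d$. Its roots are the eigenvalues of a companion matrix of order at most $2d$. This replaces the matrix of order up to $4k-2$ in MNS, and the $4k-1$ candidates are replaced by at most $4d$. Their method remains preferable when $k$ is small relative to $d$.

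The polynomial $F_{n,d}$ is determined by $2d+1$ evaluations of (4). By the Chebyshev recurrence, the first term of (4) requires $O(d)$ products of $\widehat\Omega_n(b)$ with a vector. The trace does not involve $R_n$. No determinant or adjugate is needed.

The theorem also covers the minimizations used to simulate CLR critical values (Moreira, 2003), for any $q$. In the Gaussian model with known variance, a test of $\beta_0$ splits $R$ into $S=\Omega(b(\beta_0))^{-1/2}Rb(\beta_0)$ and an independent statistic $T$. Each simulation keeps $T$ and replaces $S$ by a fresh standard normal vector.

Unconditionally, the reconstructed matrix is Gaussian with variance $\Sigma$, and its mean annihilates $b(\beta_0)$. Part (ii) therefore applies to each simulated draw with $h=1$. This is so whether or not the null hypothesis is true or the instruments are valid.

## 4 Designs with many local minima

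We now ask whether a smaller set of stationary points could compete for the minimum. In the Gaussian model with known variance, let $N(h)$ be the number of stationary points of $Q$ at which $Q\le k+h\sqrt k$. Integrating the tail bound in Theorem 1(i) bounds its expectation.

For the converse, consider an instrument whose reduced-form moments have variance $I_p+(\kappa-1)uu'$, with $|u|=1$. It can add to the objective a ridge of width about $\kappa^{-1/2}$ around the hyperplane $u'b=0$. Superposing ridges produces oscillations of frequency $m$ whose amplitude decays exponentially in $m/\sqrt\kappa$. Oscillations that are small in level can still dominate the noise over a short interval. This is the source of the logarithm.

**Theorem 2.** *For each $q\ge1$ there are constants $c,C>0$ such that, for all $\kappa\ge2$ and $h\ge1$,*
$$
c\{\sqrt\kappa\log(\kappa h)\}^q\le\sup\mathbb E\,N(h)\le C\{\sqrt\kappa\log(\kappa h)\}^q .
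$$
*The supremum is over all $k>q$, all $M$, and all $\Sigma$ satisfying Assumption 1. The lower bound remains true if only local minima are counted. For $h=1$, it also remains true if the supremum is restricted to valid instruments.*

The count in Theorem 1(i) thus has the right order in $\kappa$ and $h$ jointly. Letting $h\to\infty$ with $\kappa=2$ shows that no bound depending only on $\kappa$ and $q$ can hold for every sample.

## 5 Conclusion

With high probability, the number of stationary points that compete for the CUE minimum is bounded independently of the number of instruments. With valid instruments, its sharp order is $(\sqrt\kappa\log\kappa)^q$, uniformly over identification strength. These points can be located from a polynomial of degree $O(\sqrt\kappa\log\kappa)$, and Newton's method converges to them quadratically.

We have not optimized the constants, so the results do not say at which $k$ the procedure becomes faster than the exact polynomial method. They also require a nonsingular variance matrix and give no gain when $\kappa$ is of order $k^2$ or larger.

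## Supplemental appendix

The letters $c$, $C$, and $B$ denote positive constants that depend only on $q$ and may change from line to line. Since $\kappa\ge2$, a factor $C$ can be absorbed into $\kappa^B$.

In Sections S-1 to S-3 we fix a normalization $j$ and write $b=b^{(j)}(x)=e_j+Jx$, where $J$ is $p\times q$. Let $K=[-4q,4q]^q$. The $C^3$ norm of a function on a cube is the supremum of the operator norms of its derivatives of orders zero to three.

### S-1 Uniform bounds on the objective

Put $\varphi_0(z)=1/z$ and $\varphi_1(z)=\rho_d(z)/z$, and let $\varepsilon_0=1$ and $\varepsilon_1=e^{-d/(2\sqrt\kappa)}$. For a symmetric $\widetilde\Sigma$, define $\widetilde\Omega$ as in (1) and set
$$
\Phi_i(x;\widetilde\Sigma)=|b|^{-2}\varphi_i\{\widetilde\Omega(b)/|b|^2\},\qquad i=0,1 .
$$

**Lemma S.1.** *If $\|\widetilde\Sigma-\Sigma\|\le1/4$, then for $x\in K$ and every multi-index $a$ of order at most $q+3$,*
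$$
\|\partial^a\Phi_i(x;\widetilde\Sigma)\|\le\kappa^B\varepsilon_i,\qquad
\|\partial^a\Phi_i(x;\widetilde\Sigma)-\partial^a\Phi_i(x;\Sigma)\|\le\kappa^B\varepsilon_i\|\widetilde\Sigma-\Sigma\| .
$$

*Proof.* Let $\Gamma=\{z\in\mathbb C:|z-1|+|z-\kappa|=\kappa\}$. This ellipse has length at most $\pi\kappa$ and lies in $\operatorname{Re}z\ge1/2$. By the triangle inequality, its distance from $[1,\kappa]$ is at least $1/2$.

Define $a_0>a_1>0$ by $\cosh a_0=(\kappa+1)/(\kappa-1)$ and $\cosh a_1=\kappa/(\kappa-1)$. The map $z\mapsto(\kappa+1-2z)/(\kappa-1)$ sends $\Gamma$ to the ellipse with foci $\pm1$ and semi-major axis $\cosh a_1$. On that ellipse, $|T_d|\le e^{da_1}$. Moreover, $T_d(\cosh a_0)\ge e^{da_0}/2$ and
$$
a_0-a_1\ge\frac{\cosh a_0-\cosh a_1}{\sinh a_0}=\frac1{2\sqrt\kappa}.
$$
Hence $|\varphi_i|\le4\varepsilon_i$ on $\Gamma$.

The symmetric matrix $A=\widetilde\Omega(b)/|b|^2$ has its spectrum within $1/4$ of $[1,\kappa]$. Thus $\|(zI-A)^{-1}\|\le4$ on $\Gamma$, and $\varphi_i(A)$ is the Cauchy integral of $\varphi_i(z)(zI-A)^{-1}$ over $\Gamma$.

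The derivatives of $A$ in $x$, up to order $q+3$, have norm at most $C\kappa$ on $K$. Differentiating the resolvent gives a bounded number of products of resolvents and derivatives of $A$. This proves the first bound. For the second, differentiate once more along the segment from $\Sigma$ to $\widetilde\Sigma$. Each resulting product then contains one factor of norm at most $C\|\widetilde\Sigma-\Sigma\|$. ∎

Let $U$ be a $k\times p$ matrix with orthonormal columns whose range contains that of $M$. With $\Phi_i=\Phi_i(x;\Sigma)$, define the functions
$$
X_{i0}=k^{-1/2}\{b'E'\Phi_iEb-\operatorname{tr}(\Phi_i\Omega(b))\},\qquad X_{i1}=U'\Phi_iEb,\qquad X_{i2}=U'\Phi_iU .
$$
Define $\widehat X_{il}$ in the same way from $(R_n-M,\widehat\Sigma_n)$. Put $u=U'Mb$, so that $|u|=|Mb|$. Expanding the quadratic forms and using (5) gives
$$
\sqrt k\,\widehat X_{i0}+2u'\widehat X_{i1}+u'\widehat X_{i2}u=
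\begin{cases}Q_n-k,&i=0,\\ Q_n-Q_{n,d},&i=1.\end{cases} \tag{S.1}
$$
Without hats, the expression for $i=0$ equals $Q-k$.

**Lemma S.2.** *For each $t\ge1$ there is an event $G$, determined by $R$, with $\Pr(G^c)\le Ce^{-2qt}$. On $G$, for all $j,i,l$ and whenever $\zeta_n\le1/4$,*
$$
\|X_{il}\|_{C^3(K)}\le(\kappa t)^B\varepsilon_i,\qquad
\|\widehat X_{il}-X_{il}\|_{C^3(K)}\le(\kappa t)^B\varepsilon_i\zeta_n .
$$

*Proof.* Write $\operatorname{vec}(E)=\Sigma^{1/2}\xi$ with $\xi$ standard normal, and let
$$
\Theta=\Sigma^{1/2}(b\otimes I_k)\Phi_i(b'\otimes I_k)\Sigma^{1/2}.
$$
Then $\partial^aX_{i0}=k^{-1/2}(\xi'\partial^a\Theta\,\xi-\operatorname{tr}\partial^a\Theta)$. This variable has mean zero and variance
$$
2\|\partial^a\Theta\|_F^2/k\le2p\|\partial^a\Theta\|^2 .
$$
By Lemma S.1, its $L^2$ norm is at most $\kappa^B\varepsilon_i$ when $a$ has order at most $q+3$. The same bound holds for the $p$ entries of $\partial^aX_{i1}$, which are linear in $\xi$. The function $X_{i2}$ is nonrandom and is bounded by Lemma S.1.

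A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^s}\le(s-1)\|X\|_{L^2}$ for $s\ge2$ (Janson, 1997, Theorem 5.10). Also, the fundamental theorem of calculus in each variable gives
$$
\sup_K|g|\le C\sum_{|a|\le q}\int_K|\partial^ag|
$$
for smooth $g$. By Minkowski's inequality, the random variable $\|X_{il}\|_{C^3(K)}$ therefore has $L^s$ norm at most $s\kappa^B\varepsilon_i$. Likewise, $\|E\|_F^2$ has $L^s$ norm at most $2s\kappa kp$.

Take $s=2qt$. By Markov's inequality, each of these variables exceeds $e$ times its bound with probability at most $e^{-2qt}$. Let $G$ be the event that none does. This gives the first claim, together with $\|E\|_F\le(\kappa t)^B\sqrt k$.

For the second claim, put $\eta=\|R_n-R\|_F$ and $\eta'=\|\widehat\Sigma_n-\Sigma\|$. By Lemma S.1, the $C^3$ norms of the differences for $l=0,1,2$ are at most $\kappa^B\varepsilon_i$ times
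$$
k^{-1/2}\{\eta(\|E\|_F+\eta)+(\|E\|_F^2+k)\eta'\},\qquad \eta+\|E\|_F\,\eta',\qquad \eta',
$$
respectively. On $G$, each of these is at most $(\kappa t)^B\zeta_n$. ∎

### S-2 Anticoncentration of the score

**Lemma S.3.** *Fix $x\in K$ and an orthonormal basis $v_1,\dots,v_q$ of $\mathbb R^q$. Let $D_i$ be the derivative of $Q(b^{(j)}(x))$ in direction $v_i$. For every $M$, every $i$, and every $\eta>0$,*
$$
\Pr\big(|D_i|\le\eta\sqrt k\ \big|\ D_1,\dots,D_{i-1}\big)\le\sqrt{q\kappa}\,|b|^2\eta .
$$

*Proof.* Put $g=Rb$ and $\lambda=\Omega(b)^{-1}g$. Following Kleibergen (2005), let
$$
a_i=RJv_i-\operatorname{Cov}(RJv_i,g)\,\lambda .
$$
The vectors $a_1,\dots,a_q$ are jointly Gaussian and independent of $\lambda$. Differentiation gives $D_i=2a_i'\lambda$.

We first bound the variances from below. By (2), $\operatorname{Var}(\lambda)=\Omega(b)^{-1}\succeq I_k/(\kappa|b|^2)$. The $a_i$ are residuals from a regression on $g$, and $\Sigma\succeq I$. Hence, for $z_1,\dots,z_q\in\mathbb R^k$,
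$$
\operatorname{Var}\Big(\sum_iz_i'a_i\Big)\ge\min_{\gamma\in\mathbb R^k}\Big\|\sum_iz_i(Jv_i)'-\gamma b'\Big\|_F^2\ge\frac{\sum_i|z_i|^2}{|b|^2}.
$$
The last step applies, row by row, the inequality
$$
|Jy-\tau b|^2=\tau^2+|y-\tau x|^2\ge|y|^2/|b|^2\qquad(y\in\mathbb R^q,\ \tau\in\mathbb R).
$$
Taking a Schur complement, the variance of $a_i$ given $a_1,\dots,a_{i-1}$ is at least $I_k/|b|^2$.

Let $\mathcal F$ be generated by $(a_l,a_l'\lambda)$ for $l<i$. Let $\Pi$ project onto the orthogonal complement of $a_1,\dots,a_{i-1}$. Given $\mathcal F$ and $a_i$, the variable $a_i'\lambda$ is Gaussian with variance at least $|\Pi a_i|^2/(\kappa|b|^2)$. Thus
$$
\Pr\big(|D_i|\le\eta\sqrt k\mid\mathcal F\big)\le\frac{\eta\sqrt{k\kappa}\,|b|}{\sqrt{2\pi}}\ \mathbb E\big(|\Pi a_i|^{-1}\mid\mathcal F\big).
$$

Since $\lambda$ is independent of $(a_1,\dots,a_q)$, the law of $a_i$ given $\mathcal F$ is its law given $a_1,\dots,a_{i-1}$. The rank of $\Pi$ is at least $\nu=k-q+1$, and $\nu\ge\max(2,k/q)$.

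Conditionally, $\Pi a_i$ is the sum of $|b|^{-1}$ times a standard normal vector on the range of $\Pi$ and an independent shift. A shift cannot increase the standard normal probability of a centered ball (Anderson, 1955). Therefore
$$
\mathbb E\big(|\Pi a_i|^{-1}\mid\mathcal F\big)\le|b|\,\mathbb E\chi_\nu^{-1}\le2|b|/\sqrt\nu\le2|b|\sqrt{q/k}.
$$
Here $\mathbb E\chi_2^{-1}=\sqrt{\pi/2}$, and $\mathbb E\chi_\nu^{-1}\le(\nu-2)^{-1/2}$ for $\nu\ge3$. Since $D_1,\dots,D_{i-1}$ are $\mathcal F$-measurable, the lemma follows. ∎

### S-3 Proof of Theorem 1

Let $t\ge1$, to be chosen in Step 5, and put $\delta=e^{-t}$. Suppose that
$$
d\ge4\sqrt\kappa\,t,\qquad\zeta_n\le\delta^2 .
$$
Then $\varepsilon_1\le\delta^2$ and $\zeta_n\le1/4$. Let $G$ be the event in Lemma S.2. The numbers $L_1,\dots,L_4$ below are nonrandom, lie between $2$ and $(\kappa ht)^B$, and do not depend on $k$, $M$, or $d$.

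**Step 1: localization and rescaling.** For $x\in[-1,1]^q$, we have $u'\widehat X_{02}u\ge|u|^2/(2\kappa p)$. By (S.1), on $G$,
$$
Q_n-k\ge|u|^2/(2\kappa p)-(\kappa t)^B(\sqrt k+|u|).
$$
Thus $Q_n\le k+h\sqrt k$ implies $|Mb|\le r$, where $r=L_1k^{1/4}$. Enlarge $L_1$ so that $L_1^2\ge\kappa\max_K|b|^2$.

It suffices to study stationary points in the nonrandom set
$$
\mathcal Z=\{x\in[-1,1]^q:|Mb|\le r\}.
$$
If $\mathcal Z$ is empty, there is nothing to prove for this $j$. Otherwise fix $x^\circ\in\mathcal Z$.

Let $v_1,\dots,v_q$ be orthonormal right singular vectors of $MJ$, with singular values $\sigma_1\ge\dots\ge\sigma_q$. Set $\ell_i=\min(1,r/\sigma_i)$, with $\ell_i=1$ if $\sigma_i=0$. Change variables by
$$
x=x^\circ+\sum_i\ell_iy_iv_i .
$$
Points of $\mathcal Z$ satisfy $|x-x^\circ|\le2\sqrt q$ and $|MJ(x-x^\circ)|\le2r$. They therefore have $y\in\mathcal Y_0=[-2\sqrt q,2\sqrt q]^q$.

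We work on the larger cube $\mathcal Y=[-2\sqrt q-1,2\sqrt q+1]^q$, whose image lies in $K$. On $\mathcal Y$, the vector $u$ is affine in $y$, with $|u|\le4qr$ and $|\partial u/\partial y_i|\le r$.

Let $f$, $\widehat f$, and $\widehat f_d$ denote $(Q-k)/\sqrt k$, $(Q_n-k)/\sqrt k$, and $(Q_{n,d}-k)/\sqrt k$ as functions of $y$. Since $r^2/\sqrt k=L_1^2$ and $r/\sqrt k\le L_1$, equation (S.1) and Lemma S.2 give, on $G$,
$$
\|f\|_{C^3},\ \|\widehat f\|_{C^3}\le L_2,\qquad
\|\widehat f-f\|_{C^3},\ \|\widehat f-\widehat f_d\|_{C^3}\le L_2\delta^2, \tag{S.2}
$$
with all norms taken on $\mathcal Y$.

**Step 2: convexity in the strongly identified directions.** Differentiate
$$
f=X_{00}+2k^{-1/2}u'X_{01}+k^{-1/2}u'X_{02}u
$$
twice in $y$. The only term of $\partial_i\partial_lf$ in which no derivative falls on an $X$ is
$$
2k^{-1/2}(\ell_iMJv_i)'\,\Omega(b)^{-1}(\ell_lMJv_l). \tag{S.3}
$$
Every other term carries a factor $\ell_i$ or $\ell_l$ from the chain rule. After enlarging $L_2$, we may assume that on $G$ their sum is at most $L_2\max(\ell_i,\ell_l)/q$ in absolute value.

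Let $S=\{i:\ell_i\le1/L_2\}$, which is a nonrandom initial segment of $\{1,\dots,q\}$. For $i\in S$, the vectors $\ell_iMJv_i$ are orthogonal and have length $r$. The $S\times S$ block of (S.3) is therefore at least $2L_1^2/(\kappa|b|^2)\ge2$ times the identity. The remaining terms form a block of norm at most one. Hence, on $G$,
$$
\nabla_{SS}^2f\succeq I\quad\text{on }\mathcal Y . \tag{S.4}
$$

**Step 3: nearly degenerate stationary points are unlikely.** Let $V$ be the volume of $\{y\in\mathcal Y:|\nabla f(y)|\le\delta\}$. For $i\notin S$, the inequality $|\partial_if|\le\delta$ implies $|D_i|\le L_2\delta\sqrt k$. Applying Lemma S.3 successively to these indices gives, for each fixed $y$,
$$
\Pr(|\nabla f(y)|\le\delta)\le(C\sqrt\kappa L_2\delta)^{q-|S|}\ \Pr(|\nabla_Sf(y)|\le\delta).
$$

Now fix the coordinates outside $S$. On $G$, inequality (S.4) shows that the set of $y_S$ with $|\nabla_Sf|\le\delta$ has diameter at most $2\delta$. The expected volume of $\{y\in\mathcal Y:|\nabla_Sf|\le\delta\}$ is thus at most
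$$
C\delta^{|S|}+C\Pr(G^c)\le C\delta^{|S|}.
$$
Fubini's theorem gives
$$
\mathbb EV\le L_3\delta^q. \tag{S.5}
$$

Suppose $G$ occurs and some $y\in\mathcal Y_0$ satisfies $|\nabla f(y)|\le\delta/4$ and $|\nabla^2f(y)z|\le\sqrt\delta$ for a unit vector $z$. Consider the points $y+\tau z+z^\perp$, where $z^\perp$ is orthogonal to $z$ and
$$
|\tau|\le\sqrt\delta/(4L_2),\qquad|z^\perp|\le\delta/(4L_2).
$$
They lie in $\mathcal Y$. By Taylor's theorem and (S.2), the gradient at each of them has norm at most $\delta/4+\delta/4+\delta/4+\delta/8<\delta$. So $V\ge cL_2^{-q}\delta^{q-1/2}$.

Apply Markov's inequality to (S.5), and take a union bound over $j$. We obtain an event $G'\subset G$, determined by $R$, with $\Pr(G')\ge1-L_4\sqrt\delta$. On $G'$, for every $j$,
$$
y\in\mathcal Y_0\ \text{ and }\ |\nabla f(y)|\le\delta/4
\quad\Longrightarrow\quad
|\nabla^2f(y)z|>\sqrt\delta\ \text{ for all unit }z. \tag{S.6}
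$$
We may assume that $L_4\ge16L_2$.

**Step 4: stability and Newton's method.** Suppose $G'$ occurs and $L_2\sqrt\delta\le1/16$. Let $y^*\in\mathcal Y_0$ be a stationary point of $\widehat f$, with Hessian $H$. By (S.2), $|\nabla f(y^*)|\le L_2\delta^2\le\delta/4$. Then (S.6) and (S.2) show that $H$ is nonsingular, with $\|H^{-1}\|\le2/\sqrt\delta$.

On the ball $|y-y^*|\le\delta$, the Hessians of $\widehat f$ and $\widehat f_d$ are both within $2L_2\delta$ of $H$. Hence
$$
\|I-H^{-1}\nabla^2\widehat f_d(y)\|\le\tfrac14,\qquad\|\nabla^2\widehat f(y)^{-1}\|\le4/\sqrt\delta .
$$
The map $y\mapsto y-H^{-1}\nabla\widehat f_d(y)$ moves $y^*$ by at most $2L_2\delta^{3/2}\le\delta/8$. It is therefore a contraction of the ball into itself. Its fixed point $y_0$ is a nondegenerate stationary point of $\widehat f_d$, and $|y_0-y^*|\le\delta/6$. The corresponding $x_0$ is a nonsingular real solution of (6).

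Newton's method is invariant under affine changes of variables, so we may analyze (7) in the coordinates $y$. While the iterates remain in the ball, Taylor's theorem gives
$$
|y_{s+1}-y^*|\le\frac4{\sqrt\delta}\cdot\frac{L_2}2\,|y_s-y^*|^2\le\frac{|y_s-y^*|^2}{8\delta}.
$$
By induction, $|y_s-y^*|\le\delta\,2^{-2^s}$. Since $\ell_i\le1$, the same bound holds for $|x_s-x^*|$. Also,
$$
|\widehat f(y_s)-\widehat f(y^*)|\le L_2\delta^2\,4^{-2^s}\le4^{-2^s}.
$$
So the stationary point belongs to $\mathcal C_{n,d}$ and is reached at the stated rates.

**Step 5: choice of $t$.** Put $t=A\log\Lambda$, with $A\ge1$. Then
$$
L_4\sqrt\delta\le A^B\Lambda^{2B-A/2}.
$$
Since $\Lambda\ge4$, this is at most $1/\Lambda\le\alpha$ when $A$ is a large enough constant depending on $q$. It follows that $\Pr(G')\ge1-\alpha$ and $L_2\sqrt\delta\le1/16$. The conditions on $d$ and $\zeta_n$ at the start of the proof hold if $C\ge4A$.

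Every point of $\mathbb P^q$ has $x\in[-1,1]^q$ for some $j$. Steps 1 to 4 and (8) therefore prove part (i).

**Step 6: parts (ii) and (iii).** Apply Lemma S.2 again, with $t=C\log(1/\alpha)$. By (S.1), with probability at least $1-\alpha/2$,
$$
Q_n(b)-k\le(\kappa/\alpha)^B(\sqrt k+|Mb|^2)\qquad\text{for all }|b|=1 .
$$
Put $h'=(\kappa/\alpha)^Bh$. Under the hypothesis of (ii), evaluating at a unit vector with $|Mb|^2=\Delta_{\min}$ gives $J_n\le k+h'\sqrt k$. Under the hypothesis of (iii), $Q_n\le k+h'\sqrt k$ everywhere.

Now apply part (i) with $(h',\alpha/2)$ in place of $(h,\alpha)$. This replaces $\Lambda$ by a number that is at most $\Lambda^{B+2}$, so it suffices to enlarge $C$. ∎

### S-4 Proof of Theorem 2

By Theorem 1(i) with $\zeta_n=0$, for every $\alpha\le1/2$,
$$
\Pr\big[N(h)>C\{\sqrt\kappa\log(\kappa h/\alpha)\}^q\big]\le\alpha .
$$
Integrating this tail bound gives the upper bound.

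For the lower bound, let the rows of $R$ be independent. A fixed finite number of special rows have means $k^{1/4}\mu_l'$ and variances $V_l=I_p+(\kappa-1)u_lu_l'$, with $|u_l|=1$. All other rows have mean zero and variance $I_p$. Then (2) holds. As $k\to\infty$, uniformly over $|b|=1$,
$$
\frac{Q(b)-k}{\sqrt k}=g(b)+b'G_kb+o_p(1),\qquad g(b)=\sum_l\frac{(\mu_l'b)^2}{b'V_lb}. \tag{S.7}
$$
Here $G_k=k^{-1/2}\sum(E_lE_l'-I_p)$, where the sum runs over the other rows $E_l'$ of $E$.

By the central limit theorem, $G_k$ converges to a Gaussian matrix with full support on the symmetric matrices. So, for any fixed tolerance and all large $k$, the following event has probability at least $c$: $\|G_k\|\le1/4$, and the remainder in (S.7) is below the tolerance. We work on this event.

We find local minima by exhibiting closed cells with disjoint interiors. In each cell, $Q$ is smaller at some interior point than anywhere on the boundary. Put $w=(\kappa-1)^{-1/2}$.

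**Design 1: valid instruments and $h=1$.** For bounded $\kappa$, take $M=0$ and $\Sigma=I$. The global minimum is at most $Q(e_0)\sim\chi_k^2$. By Cantelli's inequality, it is at most $k+\sqrt k$ with probability at least $1/3$. We may therefore assume that $w$ is smaller than any given constant depending on $q$.

Let $m=\lfloor\log(1/w)/(4w\sqrt p)\rfloor$, which has order $\sqrt\kappa\log\kappa$ and exceeds $1/w$. For $i=1,\dots,q$ and $l=1,\dots,m$, use one special row with
$$
u_{il}=e_i\cos(\pi l/m)-e_0\sin(\pi l/m),\qquad\mu_{il}=(6qmw)^{-1/2}e_0 .
$$
Then $Me_1=0$. After interchanging the first two columns of $R$, the instruments are valid with $\beta^*=0$.

Parametrize unit vectors $b$ with $b_0>0$ by $\theta_i=\arctan(b_i/b_0)$, and restrict to $\theta\in[-\pi/4,\pi/4]^q$. Put $s_i^2=b_0^2+b_i^2\in[1/p,1]$ and $\gamma_i=\exp\{-2\operatorname{arsinh}(w/s_i)\}$. Let
$$
P_\gamma(\phi)=\frac{1-\gamma^2}{1-2\gamma\cos\phi+\gamma^2}=\sum_{a\in\mathbb Z}\gamma^{|a|}\cos(a\phi)
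$$
be the Poisson kernel. Direct calculation gives
$$
\frac1{b'V_{il}b}=\frac{w^2}{w^2+s_i^2\sin^2(\theta_i-\pi l/m)}=\frac{w\,P_{\gamma_i}(2\theta_i-2\pi l/m)}{\sqrt{w^2+s_i^2}} .
$$
Averaging over $l$ retains only the frequencies divisible by $m$. Thus
$$
g(b)=\frac1{6q}\sum_{i=1}^qA_i\,P_{r_i}(2m\theta_i),\qquad A_i=\frac{b_0^2}{\sqrt{w^2+s_i^2}},\qquad r_i=\gamma_i^m .
$$
On the region considered, $c\le A_i\le1$ and $|\nabla_\theta A_i|\le C$. The choice of $m$ gives
$$
w^{1/2}\le e^{-2mw\sqrt p}\le r_i\le e^{-mw}\le\tfrac12,\qquad|\nabla_\theta r_i|\le Cmw\,r_i\le C .
$$
In particular, $g\le1/2$ on the region.

Consider the cubes of side $\pi/m$ whose centers satisfy $2m\theta_i\equiv\pi\pmod{2\pi}$ for all $i$. At least $cm^q$ of them lie in the region. At any boundary point of such a cube, $2m\theta_i\equiv0$ for some $i$.

Freeze $A_i$ and $r_i$ at their values at the center. The kernel $P_r$ is minimized at $\pi$, and $P_r(0)-P_r(\pi)\ge4r$. So the frozen function is larger on the boundary than at the center by at least $cw^{1/2}$.

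Unfreezing changes the function by at most $C/m\le Cw$. The term $b'G_kb$ also varies by at most $Cw$ over the cube. Take $w$ as the tolerance in (S.7). For small $w$, every cube then contains a local minimum of $Q$, and $(Q-k)/\sqrt k\le1/2+1/4+w\le1$ there.

The expected number of such minima is at least $c(\sqrt\kappa\log\kappa)^q$. Since $N(h)$ is nondecreasing, this proves the lower bound whenever $h$ is at most a fixed power of $\kappa$.

**Design 2: $h\ge\kappa^B$, with $B$ large.** Let $\sigma$ be the uniform probability measure on the unit sphere in $\mathbb R^p$, and let $\nu$ be the law of one coordinate under $\sigma$. Let $d_l\le(l+1)^q$ be the dimension of the space of spherical harmonics of degree $l$. Let $\mathcal G_l$ be the orthogonal polynomial of degree $l$ for $\nu$, normalized by $\mathcal G_l(1)=1$.

We use the following standard facts (Atkinson and Han, 2012, Chapter 2):

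- $|\mathcal G_l|\le1$ on $[-1,1]$, and $\int\mathcal G_l^2\,d\nu=1/d_l$.
- A spherical harmonic $Y$ of degree $l$ satisfies $\sup|Y|\le\sqrt{d_l}\,\|Y\|_{L^2(\sigma)}$.
- For continuous $\mathcal K$, the Funk–Hecke formula states that $\int\mathcal K(u'b)Y(u)\,d\sigma(u)=\lambda_lY(b)$, where $\lambda_l=\int\mathcal K\mathcal G_l\,d\nu$.

Take $\mathcal K(\tau)=w^2/(w^2+\tau^2)$, which is at least $1/\kappa$ on $[-1,1]$. For even $l$, the polynomial $\mathcal G_l$ is even, so $\mathcal K(\tau)\{\mathcal G_l(\tau)-\mathcal G_l(\mathrm iw)\}$ is a polynomial of degree less than $l$. Orthogonality gives
$$
\lambda_l\,\mathcal G_l(\mathrm iw)=\int\mathcal K\mathcal G_l^2\,d\nu\ge\frac1{\kappa d_l}.
$$
Bernstein's bound on the growth of a polynomial outside $[-1,1]$ gives $|\mathcal G_l(\mathrm iw)|\le(w+\sqrt{1+w^2})^l\le e^{lw}$. Hence
$$
|\lambda_l|\ge\frac{e^{-lw}}{\kappa d_l}.
$$

Let $m=\lfloor\sqrt\kappa\log(h)/16\rfloor$ and $F(b)=\sum_{i=1}^qT_{2m}(b_i)$. On the sphere, $|F|\le q$, and $F=\sum_lF_l$ is a sum of spherical harmonics of even degrees $l\le2m$. The function $\omega=\sum_lF_l/\lambda_l$ therefore satisfies
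$$
\sup|\omega|\le q\kappa e^{2mw}(2m+1)^{2q+1}.
$$
Since $e^{2mw}\le h^{1/4}$ and $h\ge\kappa^B$, the right side is at most $\sqrt h$ when $B$ is large. The measure $(1+\omega/\sqrt h)\,d\sigma$ is then nonnegative, has mass at most two, and satisfies
$$
\int\mathcal K(u'b)\{1+\omega(u)/\sqrt h\}\,d\sigma(u)=\lambda_0+F(b)/\sqrt h .
$$

Approximate this integral, uniformly in $b$ and to within $1/(4\sqrt h)$, by a finite sum $\sum_l\pi_l\mathcal K(u_l'b)$ with $\pi_l\ge0$ and $\sum_l\pi_l\le2$. For each $l$, use $p$ special rows with direction $u_l$ and with vectors $\mu$ equal to $(h\pi_l/4)^{1/2}e_i$, for $i=0,\dots,q$. Then $g(b)=(h/4)\sum_l\pi_l\mathcal K(u_l'b)$. Consequently,
$$
g\le\frac h2,\qquad\Big|g-\frac{h\lambda_0}4-\frac{\sqrt h}4F\Big|\le\frac{\sqrt h}{16}.
$$

Use $(b_1,\dots,b_q)$ as coordinates on the region where $b_0>0$ and $|b_i|\le1/(2\sqrt q)$ for $i\ge1$. For large $B$, each coordinate range contains at least $cm$ intervals between consecutive maxima of $T_{2m}$. In each product of such intervals, $F=-q$ at an interior point and $F\ge-q+2$ on the boundary. So $g$ is larger on the boundary than at that point by at least $3\sqrt h/8$, which exceeds one for large $B$.

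Take $1/4$ as the tolerance in (S.7). The other two terms of (S.7) then sum to at most $1/2$ in absolute value. Every cell thus contains a local minimum of $Q$ with $(Q-k)/\sqrt k\le h/2+1/2\le h$. The expected number of such minima is at least $c(\sqrt\kappa\log h)^q$. Since $\log h\ge\tfrac12\log(\kappa h)$ in this case, the proof is complete. ∎
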